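\documentclass[10pt]{article}

\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Efficiently Tuned Tikhonov Regularization\\ of Mildly Ill-Posed Problems Is Dominated\\ by Estimators That Break Its Saturation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parameter choice rules for Tikhonov regularization are usually ranked by how close they come to the best parameter. We show that matching the best parameter forces a strong form of inadmissibility. We consider $n\times n$ problems with polynomially decaying, square summable singular values and Gaussian white noise of known variance $1/n$. Take any rule whose risk asymptotically equals that of the best parameter, uniformly over bounded solutions with data norm bounded away from zero. Then there is an estimator whose risk is never larger, for any solution and any $n$, and is of smaller order for those solutions in the class that are smoother than the saturation index. This holds for the predictive risk and, separately, for the mean squared error. We also treat the unbiased predictive risk estimator and the \texttt{PRO} rule of Benvenuto and Jin with estimated data norm. For large $n$, each is dominated in predictive risk by an estimator that attains the minimax predictive rate under every H\"older source condition. In contrast, a positive finite parameter chosen a priori admits no uniform improvement. The dominating estimators use the noise variance, are not Tikhonov solutions, and are obtained by a compactness argument.
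\end{abstract}

\section{Introduction}

This work concerns the choice of the parameter in Tikhonov regularization \cite{Engl} for discrete linear inverse problems with Gaussian white noise. Many rules are available, among them the unbiased predictive risk estimator (UPRE) \cite{Mallows}, generalized cross validation (GCV) \cite{GHW} and the balancing principle \cite{Lepskii}. They are customarily compared through their efficiency, i.e., the smallest error along the regularization path divided by the error of the selected solution. The ideal is efficiency one in the limit, and UPRE and GCV are the classical examples for the predictive error \cite{Li,Kneip}; see \cite{LiWerner,SOLIT} for convergence rates of data-driven rules and \cite{Lucka} for limitations of risk estimation. Benvenuto and Jin \cite{BJ} went in the opposite direction. Their predictive risk optimization (\texttt{PRO}) minimizes a lower bound of the predictive risk. It uses only the norm of the data, and it uses no data at all if the signal-to-noise ratio (SNR) is prescribed. Nevertheless it often beats the established rules in their simulations. Their lower bound also expresses the saturation of Tikhonov regularization: however smooth the solution is, no parameter gives a smaller risk.

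Other methods go below this bound for smooth solutions. We ask whether one can do so \emph{without losing anything for any other solution}, and whether the answer depends on the rule. If a remainder is tolerated, then blockwise shrinkage \cite{CT} and aggregation \cite{LB,BY} come close to the best member of large families of methods. With no remainder one expects a negative answer, since a very small risk at one solution normally has to be paid for at others \cite{BrownLow}. Indeed, for a fixed parameter no uniform improvement exists. By Brown's theorem \cite{Brown}, an admissible estimator of a Gaussian mean is a gradient field. This suggests that many data-driven rules admit some improvement, but it gives no information on the size. Exact domination results for ridge-type estimators usually take least squares as the baseline (see \cite{MS} and references therein), and the approximate admissibility theorems of \cite{Chatterjee,CGZ} concern fixed convex constraints and penalties. We know of no earlier result in which a data-driven Tikhonov estimator is dominated exactly, with a gain in the order of the risk.

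We prove such results for $n\times n$ matrices with polynomially decaying, square summable singular values and known noise variance $1/n$.
\begin{itemize}
\item[(i)] Consider \emph{any} measurable rule that asymptotically attains the risk of the best parameter, uniformly over bounded solutions with data norm bounded away from zero. It is dominated, for all solutions and all $n$, by an estimator whose risk is of smaller order for the solutions in this class that are smoother than the saturation index. The risk can be either the predictive risk or the mean squared error. For the predictive risk, smoothness can be replaced by a general condition of low complexity (Theorem \ref{thm:main} and Corollary \ref{cor:smooth}).
\item[(ii)] For UPRE, and for \texttt{PRO} with estimated data norm, the gain in predictive risk can be polynomial. For large $n$, the dominating estimator can match any prescribed data-driven selection among $J$ symmetric linear smoothers with spectrum in $[0,1]$, up to a factor $1+\eps$ and a term of order $(\eps n)^{-1}\log(nJ)$, whenever the data norm is at most $\sqrt n/2$. In particular, it can attain the minimax predictive rate under all H\"older source conditions (Theorem \ref{thm:pro} and Corollary \ref{cor:rates}).
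\end{itemize}
Thus \texttt{PRO} with prescribed SNR cannot be uniformly improved, whereas after estimating the data norm even its convergence rate can be improved at no cost. The reason behind (i) is geometric. The risk involves the \emph{squares} of the residual filter factors. This forces the residual of an efficient rule to have a large circulation around suitable loops in the data space, while the residual of a posterior mean has none. We show that this discrepancy pays for arbitrarily large gains. The argument proves existence and does not supply a practical algorithm.

The paper proceeds as follows. Section \ref{sec:background} fixes the setting and the notion of efficiency. Section \ref{sec:tools} relates uniform improvements to circulation. Section \ref{sec:efficient} treats general efficient rules, and Section \ref{sec:pro} treats \texttt{PRO} and UPRE. Section \ref{sec:concl} lists the questions that remain.

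\section{Background and motivation}\label{sec:background}

For each $n$ we observe
\[
\mathbf g^\eta=\mathbf g^\dag+\boldsymbol\eta,\qquad \mathbf g^\dag=A\mathbf f^\dag,\qquad \boldsymbol\eta\sim\mathcal N(0,\sigma^2I),\qquad \sigma^2=1/n .
\]
The matrix $A=A_n\in\R^{n\times n}$ has the singular system $(s_i,\mathbf u_i,\mathbf v_i)$, with $s_1\ge\dots\ge s_n$. Throughout, we assume that for some fixed $a>1$ and $C_0\ge1$,
\begin{equation}\label{eq:decay}
C_0^{-1}i^{-a}\le\lambda_i:=s_i^2\le C_0i^{-a},\qquad i=1,\dots,n.
\end{equation}
Limits refer to $n\to\infty$. Constants $c,C>0$ may change from line to line. They may depend on $a$, $C_0$ and the parameters of the solution class, but not on $n$.

Put $y_i=(\mathbf g^\eta,\mathbf u_i)/\sigma$ and $\theta_i=s_i(\mathbf f^\dag,\mathbf v_i)/\sigma$. Then $y=\theta+\xi$ with $\xi\sim\mathcal N(0,I)$, and we write $\PP_\theta$, $\E_\theta$ and $p_\theta$ for the law, the expectation and the density of $y$. A reconstruction $\hat{\mathbf f}$ corresponds to the estimator $\delta_i=s_i(\hat{\mathbf f},\mathbf v_i)/\sigma$ of $\theta$. For $\gamma\in\{0,1\}$ let
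\[
\langle z,z'\rangle_\gamma=\sum_i\lambda_i^{-\gamma}z_iz_i',\qquad |z|_\gamma^2=\langle z,z\rangle_\gamma,\qquad R(\delta,\theta)=\E_\theta|\delta(y)-\theta|_\gamma^2 .
\]
We omit the subscript $0$. Then $\sigma^2R$ is the predictive risk $\E\|A\hat{\mathbf f}-\mathbf g^\dag\|^2$ if $\gamma=0$, and the mean squared error $\E\|\hat{\mathbf f}-\mathbf f^\dag\|^2$ if $\gamma=1$. We say that $\tilde\delta$ \emph{dominates} $\delta$ if $R(\tilde\delta,\theta)\le R(\delta,\theta)$ for all $\theta\in\R^n$.

In these coordinates the Tikhonov influence matrix is $X_\alpha=\operatorname{diag}(x_i)$, where
\[
x_i=\frac{\lambda_i}{\lambda_i+\alpha},\qquad q_i=1-x_i,\qquad \alpha\in[0,\infty].
\]
The risk of $X_\alpha y$ is
\[
r(\alpha,\theta)=B(\alpha)+V(\alpha),\qquad B(\alpha)=\sum_i\lambda_i^{-\gamma}q_i^2\theta_i^2,\qquad V(\alpha)=\sum_i\lambda_i^{-\gamma}x_i^2 .
\]
We define the oracle risk and the effective dimension by
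\[
r^*(\theta)=\min_\alpha r(\alpha,\theta),\qquad N(\theta)=r^*(\theta)^{1/(1+\gamma a)} .
\]
Splitting the sum at $i=k$ and using \eqref{eq:decay} gives
\begin{equation}\label{eq:V}
ck^{1+\gamma a}\le V(k^{-a})\le Ck^{1+\gamma a}\qquad\text{for real }k\in[1,n].
\end{equation}
We shall use two classes of solutions:
\begin{align*}
\Theta_L&=\{\theta:\ \|\mathbf f^\dag\|\le L,\ \|\mathbf g^\dag\|\ge1/L\}=\{\theta:\ |\theta|_1^2\le nL^2,\ |\theta|^2\ge n/L^2\},\\
\Sigma_L^\nu&=\{\theta:\ \mathbf f^\dag=(A^*A)^\nu\mathbf w,\ \|\mathbf w\|\le L\},\qquad\nu\ge0 .
\end{align*}
Note that
\begin{equation}\label{eq:source}
\sum_{i>k}\lambda_i^{-\gamma}\theta_i^2\le Cnk^{-a(2\nu+1-\gamma)}\qquad\text{for }\theta\in\Sigma^\nu_L,\ k\ge1,\ \gamma\in\{0,1\}.
\end{equation}

\begin{lemma}\label{lem:N}
For $\theta\in\Theta_L$, we have $cn^{1/(1+(2+\gamma)a)}\le N(\theta)\le Cn^{1/(1+a)}$.
\end{lemma}
\begin{proof}
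As in \cite{BJ}, we bound the bias from below by $B(\alpha)\ge\lambda_1^{-\gamma}q_1^2|\theta|^2$. Let $k=n^{1/(1+(2+\gamma)a)}$. If $\alpha\ge k^{-a}$, then $B(\alpha)\ge cnk^{-2a}=ck^{1+\gamma a}$. Otherwise $V(\alpha)\ge ck^{1+\gamma a}$ by \eqref{eq:V}. For the upper bound, use $B(\alpha)\le nL^2\alpha^{1-\gamma}$ and \eqref{eq:V} with $k=n^{1/(1+a)}$ and $\alpha=k^{-a}$.
\end{proof}

Consequently
\begin{equation}\label{eq:sat}
\sigma^2r^*(\theta)\ge c\,n^{-2a/(1+(2+\gamma)a)},\qquad\theta\in\Theta_L .
\end{equation}
This is the saturation bound. It corresponds to the source index $\nu=(1+\gamma)/2$.

A \emph{rule} is a sequence of Borel maps $\hat\alpha:\R^n\to[0,\infty]$. From now on $\delta(y)=X_{\hat\alpha(y)}y$ denotes the resulting estimator. UPRE takes a minimizer over $[0,\infty]$ of $\hat R(X_\alpha)$, where
\[
\hat R(S)=|y-Sy|^2+2\tr S .
\]
\texttt{PRO} \cite{BJ} takes the minimizer over $[0,\lambda_1/2]$ of
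\[
T(\alpha)=\varrho\,q_1^2+\sum_ix_i^2 .
\]
Here $\varrho$ is either a prescribed positive value of the SNR $\|\mathbf g^\dag\|^2/\sigma^2$ or its unbiased estimate $|y|^2-n$.

We call a rule \emph{efficient} if, for every $L$,
\[
\frac{\min_\alpha|X_\alpha y-\theta|_\gamma}{|\delta(y)-\theta|_\gamma}\to1\quad\text{in probability, uniformly over }\theta\in\Theta_L .
\]
For $\gamma=1$ this ratio is the efficiency tabulated in \cite{BJ}. We call a rule \emph{efficient in mean} if $\limsup_n\sup_{\Theta_L}R(\delta,\theta)/r^*(\theta)\le1$ for every $L$. This implies efficiency, as shown after Lemma \ref{lem:net}.

For $\gamma=0$, Kneip \cite{Kneip} proved the following (see also \cite[Section 2.2]{LiWerner}). If $\hat S$ minimizes $\hat R$ over the Tikhonov matrices, or over the truncated SVD projections, then with a universal constant $C$,
\begin{equation}\label{eq:kneip}
\big(\E_\theta|\hat Sy-\theta|^2\big)^{1/2}\le\min_S\big(\E_\theta|Sy-\theta|^2\big)^{1/2}+C,
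\end{equation}
the minimum being over the same family. So UPRE is efficient in mean. For $\gamma=1$, the usual route to sharp oracle inequalities is unbiased risk estimation for truncated filters \cite{CGPT}. Section \ref{sec:efficient} does not depend on how a rule is built.

The following classical fact is the point of comparison. It covers \texttt{PRO} with prescribed SNR.

\begin{proposition}\label{prop:apriori}
If $\alpha\in(0,\infty)$ does not depend on the data, then every estimator that dominates $X_\alpha y$ equals it almost everywhere.
\end{proposition}
\begin{proof}
$X_\alpha y$ is the posterior mean for the prior $\mathcal N(0,\operatorname{diag}(\lambda_i/\alpha))$. It is therefore the unique minimizer of the finite Bayes risk.
\end{proof}

\section{Bayes regret and circulation}\label{sec:tools}

In this section $n$ is fixed and the rule is arbitrary.

\subsection{Uniform improvements}

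By a prior we now mean a finitely supported probability measure $\pi$ on $\R^n$. Its marginal density and posterior mean are
\[
m_\pi=\int p_\theta\,d\pi(\theta),\qquad\delta_\pi(y)=y+\nabla\log m_\pi(y).
\]
The Bayes regret of $\delta$ is
\[
\mathcal E(\pi)=\int\big(R(\delta,\theta)-R(\delta_\pi,\theta)\big)d\pi(\theta)=\int|\delta-\delta_\pi|_\gamma^2\,m_\pi\,dy .
\]
The next lemma is a form of the minimax theorem of decision theory, cf.\ \cite[Chapter 2]{LeCam}.

\begin{lemma}\label{lem:dual}
Let $\Delta:\R^n\to[0,\infty)$ satisfy $\int\Delta\,d\pi\le\mathcal E(\pi)$ for every prior $\pi$. Then some estimator $\tilde\delta$ satisfies $R(\tilde\delta,\theta)\le R(\delta,\theta)-\Delta(\theta)$ for all $\theta\in\R^n$.
\end{lemma}
\begin{proof}
Put $U=R(\delta,\cdot)-\Delta$. For a finite set $F\ni0$ and $\eps>0$, let $\mathcal K_{F,\eps}$ consist of the estimators $d$ with $R(d,\cdot)\le U+\eps$ on $F$. The vectors in $\R^F$ that lie above the risk vector of some estimator form a convex, upward closed set. If $\mathcal K_{F,\eps}$ were empty, separating $U+\eps$ from this set would give a prior $\pi$ on $F$ with
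\[
\int(U+\eps)\,d\pi\le\int R(\delta_\pi,\theta)\,d\pi(\theta)\le\int U\,d\pi,
\]
which is impossible. The sets $\mathcal K_{F,\eps}$ are convex and bounded in $L^2(\PP_0;\R^n)$, and they are closed by Fatou's lemma. Hence they are weakly compact. They have the finite intersection property, and any common element serves as $\tilde\delta$.
\end{proof}

\subsection{Circulation of the residual}

Let $b(y)=y-\delta(y)$ be the residual, so that $b_i=q_iy_i$ and $|b_i|\le|y_i|$. Take an axis-parallel square of side $l$ in the plane of the coordinates $i\neq j$, with a vertex at the origin. Let $z(t)$, $0\le t\le4l$, traverse its boundary counterclockwise at unit speed, with $z(0)=0$. The circulation at $y$ is
\[
\Gamma(y)=\int_0^{4l}\langle b(y+z(t)),\dot z(t)\rangle\,dt .
\]
A prior with small regret gives little mass to data with nonzero circulation.

\begin{lemma}\label{lem:mass}
Let $M\ge l$, $0<\kappa\le1$ and $G=\{y:|y_i|,|y_j|\le M,\ |\Gamma(y)|\ge\kappa\}$. Then every prior satisfies
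\[
\int_Gm_\pi\,dy\le64\,C_0\,l^2\kappa^{-2}e^{8lM}\,\mathcal E(\pi).
\]
\end{lemma}
\begin{proof}
Let $d=\delta_\pi-\delta=\nabla\log m_\pi+b$. For $y\in G$ put
\[
\psi(t)=m_\pi(y+z(t))^{1/2},\qquad\beta(t)=\int_0^t\langle b(y+z(t')),\dot z(t')\rangle\,dt'.
\]
Then $|\beta|\le4l(M+l)\le8lM$. The function $\psi e^{\beta/2}$ is absolutely continuous, with derivative $\frac12\psi e^{\beta/2}\langle d(y+z),\dot z\rangle$. Since $\psi(4l)=\psi(0)$,
\[
\frac\kappa4\,\psi(0)\le|e^{\Gamma(y)/2}-1|\,\psi(0)\le\frac12e^{4lM}\int_0^{4l}\psi(t)\,|d(y+z(t))|\,dt .
\]
The Cauchy--Schwarz inequality gives
\[
m_\pi(y)\le16\,l\kappa^{-2}e^{8lM}\int_0^{4l}(m_\pi|d|^2)(y+z(t))\,dt.
\]
Integrate over $y\in G$, and use translation invariance and $|d|^2\le C_0|d|_\gamma^2$.
\end{proof}

Next we show that minimizing a risk produces circulation of a definite sign, even if the minimizer jumps. Let $\mu_1>\mu_2>0$, $\omega_2\ge\omega_1>0$ and $\phi_k(\tau)=\tau/(\mu_k+\tau)$ for $\tau\in[0,\infty]$. Let $F:[0,\infty]\to[0,\infty]$ be continuous, and finite on $(0,\infty)$. Define
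\begin{equation}\label{eq:Psi}
\Psi(\tau,u)=F(\tau)+\omega_1\phi_1(\tau)^2u_1+\omega_2\phi_2(\tau)^2u_2,\qquad u\in\R^2 .
\end{equation}

\begin{lemma}\label{lem:env}
Suppose that $\tau=0$ never minimizes $\Psi(\cdot,u)$, and let $\tau(u)$ be any choice of minimizer.
\begin{itemize}
\item[(i)] On every axis-parallel line, $\tau(u)$ is nonincreasing, and the minimizer is unique except at countably many points.
\item[(ii)] Let $Q=[u_1^-,u_1^+]\times[u_2^-,u_2^+]$, and let $\vartheta\le1$ be the largest value of $\phi_1/\phi_2$ at a minimizer belonging to some $u\in Q$. Then
\begin{align*}
\mathcal C(Q)&:=\oint_{\partial Q}\phi_1(\tau(u))\,du_1+\phi_2(\tau(u))\,du_2\\
&\ge(1-\vartheta)\int_{u_1^-}^{u_1^+}\big[\phi_1(\tau(u_1,u_2^-))-\phi_1(\tau(u_1,u_2^+))\big]du_1\ \ge\ 0 .
\end{align*}
\end{itemize}
\end{lemma}
\begin{proof}
The function $\Phi(u)=\min_\tau\Psi(\tau,u)$ is finite and concave, and each minimizer gives a supergradient $(\omega_1\phi_1^2,\omega_2\phi_2^2)$. Since both $\phi_k$ are strictly increasing, concavity along axis-parallel lines gives (i).

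The set of pairs $(u,\tau)$ with $\tau$ a minimizer is closed. Hence $\tau(\cdot)$ is continuous wherever the minimizer is unique. For the same reason, the number $\vartheta_\eps$ defined like $\vartheta$ for the closed $\eps$-neighbourhood of $Q$ tends to $\vartheta$ as $\eps\to0$.

Let $\Phi_\eps$ be the convolution of $\Phi$ with a nonnegative mollifier of radius $\eps$, and put $\varphi_k=(\partial_k\Phi_\eps/\omega_k)^{1/2}$. Then $\varphi_k^2$ is the mollification of $\phi_k(\tau(\cdot))^2$. Thus $0<\varphi_1\le\vartheta_\eps\varphi_2$ on $Q$, and $\partial_2\varphi_1\le0$ by (i). Equality of the mixed derivatives of $\Phi_\eps$ reads $\omega_1\varphi_1\partial_2\varphi_1=\omega_2\varphi_2\partial_1\varphi_2$. Therefore
\[
\partial_1\varphi_2-\partial_2\varphi_1\ge(1-\vartheta_\eps)(-\partial_2\varphi_1)\quad\text{on }Q .
\]
Integrate over $Q$ and apply Green's formula. By (i), $\varphi_k\to\phi_k(\tau(\cdot))$ boundedly and almost everywhere on each edge as $\eps\to0$, which proves (ii).
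\end{proof}

\section{Efficient rules}\label{sec:efficient}

In this section $\gamma\in\{0,1\}$ is fixed. We often suppress the argument $\theta$ of $r$, $r^*$ and $N$, and we write $e_\alpha=X_\alpha y-\theta$.

\subsection{The error along the regularization path}

Estimates of the following type are standard \cite{Li,Kneip}. We include a proof that covers both risks.

\begin{lemma}\label{lem:net}
The following statements hold uniformly over $\theta\in\Theta_L$.
\begin{itemize}
\item[(i)] $\sup_\alpha\big||e_\alpha|_\gamma^2/r(\alpha)-1\big|\to0$ in probability.
\item[(ii)] For each $\eps\in(0,1)$ there is a nonrandom set $\mathcal A$ of at most $C/\eps$ parameters, all with risk at most $6r^*$, such that with probability tending to one,
\[
\min_{\alpha'\in\mathcal A}|e_\alpha-e_{\alpha'}|_\gamma^2\le C\eps r^*\quad\text{for all $\alpha$ with }r(\alpha)\le2r^* .
\]
\end{itemize}
\end{lemma}
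\begin{proof}
Let $V_i=\lambda_i^{-\gamma}x_i^2$. For $i\le N$ we have $V_i\le C_0r^*/N$. For $i>N$, \eqref{eq:decay} gives $V_k\ge cV_i$ whenever $i/2\le k\le i$, so $V_i\le CV(\alpha)/N$. Hence $\max_iV_i\le Cr(\alpha)/N$, and
\begin{equation}\label{eq:var}
\operatorname{Var}|X_\alpha\xi|_\gamma^2\le\operatorname{Var}|e_\alpha|_\gamma^2\le4r(\alpha)\max_iV_i\le Cr(\alpha)^2/N .
\end{equation}
Take as nodes $0$, $\infty$ and all $\alpha$ at which $B(\alpha)+r^*$ or $V(\alpha)+r^*$ equals $(1+\eps)^kr^*$ for an integer $k$. The functions $B$ and $V$ are strictly monotone and bounded by $Cn^{1+a}$, so there are at most $C\eps^{-1}\log n$ nodes. By Chebyshev's inequality and Lemma \ref{lem:N}, with probability tending to one both quadratic forms in \eqref{eq:var} are within $\eps r(\alpha)$ of their means at every node.

Let $\alpha$ lie between adjacent nodes $\alpha'<\alpha''$. Then $B(\alpha'')-B(\alpha')$ and $V(\alpha')-V(\alpha'')$ are at most $2\eps r(\alpha)$, so the risk at either node differs from $r(\alpha)$ by at most $2\eps r(\alpha)$. On the above event, monotonicity of the filter factors gives
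\begin{align*}
|e_\alpha-e_{\alpha'}|_\gamma^2&\le2|(X_{\alpha'}-X_{\alpha''})\theta|_\gamma^2+2|(X_{\alpha'}-X_{\alpha''})\xi|_\gamma^2\\
&\le2\big(B(\alpha'')-B(\alpha')\big)+2\big(|X_{\alpha'}\xi|_\gamma^2-|X_{\alpha''}\xi|_\gamma^2\big)\le C\eps r(\alpha).
\end{align*}
Since $\eps$ is arbitrary, (i) follows. For (ii), let $\mathcal A$ consist of the nodes with risk at most $6r^*$.
\end{proof}

By (i), every rule satisfies $|\delta-\theta|_\gamma^2\ge(1-o_\PP(1))r^*$. Hence
\begin{equation}\label{eq:floor}
R(\delta,\theta)\ge(1-o(1))\,r^*(\theta)\quad\text{uniformly on }\Theta_L,
\end{equation}
so the saturation bound \eqref{eq:sat} applies to all rules. With $Z=|\delta-\theta|_\gamma^2/r^*$, the identity $\E(Z-1)_+=\E Z-1+\E(1-Z)_+$ shows that efficiency in mean implies efficiency. Finally, by (i), an efficient rule satisfies
\begin{equation}\label{eq:near}
r(\hat\alpha(y),\theta)/r^*(\theta)\to1\quad\text{in probability, uniformly on each }\Theta_L .
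\end{equation}

\subsection{Efficiency forces circulation}

Let $G_l$ be the set of $y$ for which there are coordinates $i\ne j$ with $|y_i|,|y_j|\le l$ and $|\Gamma(y)|\ge1$, where $\Gamma$ refers to the square $[0,l]^2$ in their plane. Lemma \ref{lem:mass} gives
\begin{equation}\label{eq:Gl}
\int_{G_l}m_\pi\,dy\le Cn^2l^2e^{8l^2}\mathcal E(\pi)\qquad\text{for every prior }\pi .
\end{equation}

\begin{proposition}\label{prop:circ}
Let the rule be efficient, and let $L>0$ and $0<c_1<c_2$. Then $\PP_\theta(G_l)\to1$, uniformly over $\theta\in\Theta_L$ and $l$ with $c_1\le l^2/N(\theta)\le c_2$.
\end{proposition}
\begin{proof}
It suffices to show that every sequence of such triples $(n,\theta,l)$ with $n\to\infty$ has a subsequence along which $\PP_\theta(G_l)\to1$. We may assume $l^2/N\to\bar u\in(0,\infty)$.

\medskip\noindent Step 1: the limiting risk curve.
Put $B_n(\tau)=B(N^{-a}\tau)/r^*$ and $V_n(\tau)=V(N^{-a}\tau)/r^*$. By \eqref{eq:V} and Lemma \ref{lem:N}, on each compact subset of $(0,\infty)$ and for large $n$,
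\begin{equation}\label{eq:Vn}
c\tau^{-\gamma-1/a}\le V_n(\tau)\le C\tau^{-\gamma-1/a}.
\end{equation}
Since $\min(B_n+V_n)=1$, all minimizers exceed some $\tau_0>0$, and so $B_n(\tau_0)\le1$. The first two derivatives of $q_i^2$ and $x_i^2$ with respect to $\log\alpha$ are bounded by constant multiples of $q_i^2$ and $x_i^2$, respectively. Hence $B_n$ and $V_n$ are locally bounded in $C^2(0,\infty)$. Along a subsequence they converge locally in $C^1$ to a nondecreasing $\bar B$ and a nonincreasing $\bar V$, and $\bar V$ satisfies \eqref{eq:Vn}. The function $F=\bar B+\bar V$ extends continuously to $[0,\infty]$, with $F(0)=\infty$ and $F(\infty)=\bar B(\infty)$.

\medskip\noindent Step 2: the two coordinates.
Fix a small $\eps_0>0$, and put $\eps_1=\eps_0/(4C_0^2)$. The quantity
\[
B_n(1)=\frac1N\sum_k(N^a\lambda_k)^{-\gamma}(1+N^a\lambda_k)^{-2}\theta_k^2
\]
is bounded. Therefore we can choose $i\in[\eps_1N,2\eps_1N]$ and $j\in[\eps_0N,2\eps_0N]$ such that $\theta_i$ and $\theta_j$ stay bounded. By \eqref{eq:decay}, along a further subsequence $N^a\lambda_i\to\mu_1$ and $N^a\lambda_j\to\mu_2$, with $\mu_1\ge2\mu_2>0$ and $\mu_2^{-1/a}\le C\eps_0$. Define $\Psi$ by \eqref{eq:Psi} with $\omega_k=\mu_k^{-\gamma}$.

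We claim that $\mathcal C([0,\bar u]^2)>0$. The lower half of the square contributes a nonnegative amount, by Lemma \ref{lem:env}. For $u$ in the closed upper half,
\[
\Psi(\infty,u)-\Psi(\mu_2,u)\ge\tfrac34\omega_2u_2-\bar V(\mu_2)\ge\mu_2^{-\gamma}\big(\tfrac38\bar u-C\eps_0\big)>0,
\]
if $\eps_0$ is small enough. Hence all minimizers are finite there, and $\vartheta<1$. Moreover $\tau(u_1,\bar u)<\tau(u_1,\bar u/2)$: if the two were equal, subtracting the two equations $\partial_\tau\Psi=0$ would give $(\phi_2^2)'=0$. Lemma \ref{lem:env}(ii) now proves the claim.

\medskip\noindent Step 3: the circulation of the rule.
Fix $\zeta\in\partial[0,1]^2$, regarded as a vector in the $(i,j)$ plane, and let $u=\bar u(\zeta_1^2,\zeta_2^2)$. The vector $y+l\zeta$ has the law $\PP_{\theta+l\zeta}$. By Lemma \ref{lem:N}, $|l\zeta|_1^2=O(N^{1+a})=O(n)$ and $|l\zeta|^2=o(n)$. Thus $\theta+l\zeta\in\Theta_{L'}$ for a fixed $L'$ and large $n$. Since $\theta_i$ and $\theta_j$ are bounded,
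\[
\Psi_n(\tau):=\frac{r(N^{-a}\tau,\theta+l\zeta)}{r^*(\theta)}=B_n(\tau)+V_n(\tau)+\sum_{k=1}^2\omega_k\phi_k(\tau)^2u_k+o(1),
\]
uniformly in $\tau\in[0,\infty]$. So $\Psi_n\to\Psi(\cdot,u)$ locally uniformly on $(0,\infty)$. By monotonicity of $B_n$ and $V_n$, we also have $\liminf\Psi_n(\tau_n)\ge\Psi(\tau,u)$ when $\tau_n\to\tau\in\{0,\infty\}$. It follows that asymptotic minimizers of $\Psi_n$ accumulate only at minimizers of $\Psi(\cdot,u)$. By \eqref{eq:near} and Lemma \ref{lem:env}(i), for all but countably many $\zeta$,
\[
N^a\hat\alpha(y+l\zeta)\to\tau(u)\quad\text{in probability, in }[0,\infty].
\]
With $q_i$ and $q_j$ evaluated at $\hat\alpha(y+l\zeta)$, we have
\[
\frac{\Gamma(y)}N=\frac{l^2}N\oint\big(q_i\zeta_1\,d\zeta_1+q_j\zeta_2\,d\zeta_2\big)+O\Big(\frac{l(|y_i|+|y_j|)}N\Big).
\]
By Fubini's theorem and bounded convergence, $\Gamma(y)/N\to\frac12\mathcal C([0,\bar u]^2)>0$ in probability. Since $N\to\infty$ and $y_i,y_j$ are bounded in probability, $\PP_\theta(G_l)\to1$.
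\end{proof}

\subsection{Domination}

For a probability density $w$ on $\R^n$, let $\mathrm{KL}(\theta,w)=\E_\theta\log(p_\theta/w)$. This quantity measures the complexity of $\theta$ relative to $w$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:decay} and $\sigma^2=1/n$, and fix $\gamma\in\{0,1\}$. Let the rule be efficient, and let $w_n$ be arbitrary probability densities on $\R^n$. Then there are estimators $\tilde\delta=\tilde\delta_n$ with the following properties.
\begin{itemize}
\item[(i)] $R(\tilde\delta,\theta)\le R(\delta,\theta)$ for every $n$ and every $\theta\in\R^n$.
\item[(ii)] Let $L>0$, and let $\theta=\theta^{(n)}\in\Theta_L$ be any sequence with $\mathrm{KL}(\theta,w_n)=o(N(\theta))$. If $\gamma=1$, assume also that $\sum_{i>N(\theta)}\lambda_i^{-1}\theta_i^2=o(r^*(\theta))$. Then
\[
R(\tilde\delta,\theta)\le R(\delta,\theta)-(1-o(1))\,r^*(\theta).
\]
In particular, $R(\tilde\delta,\theta)/R(\delta,\theta)\to0$ if the rule is efficient in mean.
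\end{itemize}
\end{theorem}
\begin{proof}
Step 1: reduction to posterior means. Define
\[
\mathcal J(\theta,\pi)=\E_\theta|\delta-\delta_\pi|_\gamma^2+n^2\,\PP_\theta\big(m_\pi<n^{-3}\mathcal E(\pi)w_n\big),\qquad
\Delta(\theta)=\frac n{n+1}\inf_\pi\mathcal J(\theta,\pi).
\]
Since $w_n$ integrates to one, $\int\mathcal J(\theta,\pi)\,d\pi(\theta)\le(1+n^{-1})\mathcal E(\pi)$. So Lemma \ref{lem:dual} applies to $\Delta$ and gives an estimator $\tilde\delta$ satisfying (i).

Let $\theta$ be as in (ii). It remains to prove $\liminf\mathcal J(\theta,\pi)/r^*\ge1$ for every sequence of priors $\pi=\pi_n$. We may pass to a subsequence on which $\mathcal J(\theta,\pi)\le r^*\le Cn$. Write $m=m_\pi$ and $\mathcal E=\mathcal E(\pi)$. By \eqref{eq:Gl} and Proposition \ref{prop:circ}, $\mathcal E>0$ for large $n$. The probability in the definition of $\mathcal J$ tends to zero. Further, $\E_\theta(\log(p_\theta/w_n))_+\le\mathrm{KL}(\theta,w_n)+1=o(N)$, and $\log n=o(N)$. Hence
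\begin{equation}\label{eq:lower}
\log m(y)\ge\log\big(\mathcal E\,p_\theta(y)\big)-o_\PP(N).
\end{equation}

\medskip\noindent Step 2: the posterior mean does not share the Tikhonov error.
Fix $M\ge1$, and let $\Pi$ be the projection onto the coordinates $i\le MN$. Let $\alpha=\alpha_n$ be nonrandom with $r(\alpha)\le6r^*$, and put
\[
\tilde e_\alpha=\Pi X_\alpha\xi-\Pi^\gamma(I-X_\alpha)\theta,\qquad\text{where }\Pi^0=I .
\]
We claim that
\begin{equation}\label{eq:angle}
\big(\langle\tilde e_\alpha,\delta_\pi(y)-\theta\rangle_\gamma\big)_+=o_\PP(r^*).
\end{equation}
Let $h=\operatorname{diag}((N^a\lambda_i)^{-\gamma})\,\tilde e_\alpha$, so that $\langle h,z\rangle=(N/r^*)\langle\tilde e_\alpha,z\rangle_\gamma$ for all $z$. We have $h=D\xi+d$, where $D$ is diagonal with entries in $[0,C_M]$ that vanish for $i>MN$, and $d$ is nonrandom. From $B(\alpha)\le6r^*$, $\theta\in\Theta_L$ and Lemma \ref{lem:N} we obtain
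\[
|d|^2\le C_MN,\qquad|d|_\gamma^2\le C_Mr^*,\qquad|d|_1^2\le C_Mn .
\]
Here and below $C_M$ may also depend on $M$.

Fix a small $t\in(0,1)$, and consider the displaced data $y'=y+th$. Their law is $\mathcal N(\theta+td,(I+tD)^2)$, and their density $p'$ satisfies
\[
p'(y')=p_\theta(y)/\det(I+tD).
\]
Because $D\succeq0$, this law is the mixture of the laws $\PP_{\theta'}$ over
\[
\theta'=\theta+td+(2tD+t^2D^2)^{1/2}\xi',\qquad\xi'\sim\mathcal N(0,I).
\]
With probability tending to one,
\[
|\theta'-\theta|^2\le C_MtN,\qquad|\theta'-\theta|_\gamma^2\le C_Mtr^*,\qquad|\theta'-\theta|_1^2\le C_Mn.
\]
In that case $\theta'\in\Theta_{L'}$ for a fixed $L'$ and large $n$. Moreover $N/2\le N(\theta')\le2N$ if $t$ is small enough, since $\sqrt{r^*(\cdot)}$ is $1$-Lipschitz for $|\cdot|_\gamma$. Proposition \ref{prop:circ} therefore gives $\PP(y'\in G_l)\to1$ for $l=t\sqrt N$. On the other hand, \eqref{eq:Gl} yields
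\[
\PP\big(y'\in G_l,\ m(y')>n^4e^{8l^2}\mathcal E\,p'(y')\big)\le\frac{\int_{G_l}m\,dy}{n^4e^{8l^2}\mathcal E}\le\frac{Cl^2}{n^2}\to0 .
\]
Together with \eqref{eq:lower}, these two facts give
\[
\log m(y')-\log m(y)\le8t^2N-\log\det(I+tD)+o_\PP(N).
\]
The function $\log m(y)+|y|^2/2$ is convex, so
\[
\log m(y')-\log m(y)\ge t\langle h,\delta_\pi(y)-\theta-\xi\rangle-\tfrac12t^2|h|^2 .
\]
Now $\langle h,\xi\rangle=\tr D+O_\PP(\sqrt N)$ and $|h|^2\le C_MN+o_\PP(N)$, while
\[
t\tr D-\log\det(I+tD)\le\tfrac12t^2\tr D^2\le C_Mt^2N.
\]
Comparing the upper and lower bounds, we find $\langle h,\delta_\pi(y)-\theta\rangle\le C_MtN+o_\PP(N)$. The left hand side does not depend on $t$, and $t$ can be arbitrarily small. This proves \eqref{eq:angle}.

\medskip\noindent Step 3: conclusion.
If $r(\alpha)\le6r^*$, then $\alpha\ge cN^{-a}$ by \eqref{eq:V}. Hence
\[
\E|(I-\Pi)X_\alpha\xi|_\gamma^2\le\alpha^{-2}\sum_{i>MN}\lambda_i^{2-\gamma}\le CM^{1-a}r^*,
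\]
and by \eqref{eq:var} this quadratic form deviates from its mean by $o_\PP(r^*)$. If $\gamma=1$, then also $|(I-\Pi)\theta|_1^2=o(r^*)$ by assumption. Thus $|e_\alpha-\tilde e_\alpha|_\gamma^2\le CM^{1-a}r^*+o_\PP(r^*)$.

Let $\eps'\in(0,1/3)$. Choose $M$ large and the number $\eps$ in Lemma \ref{lem:net}(ii) small. By \eqref{eq:near}, with probability tending to one there is an $\alpha\in\mathcal A$ with
\[
|\delta-\theta-\tilde e_\alpha|_\gamma\le\eps'\sqrt{r^*}.
\]
For this $\alpha$, Lemma \ref{lem:net}(i) gives $|\tilde e_\alpha|_\gamma\ge(1-\eps'-o_\PP(1))\sqrt{r^*}$. The cardinality of $\mathcal A$ is bounded, so \eqref{eq:angle} holds for all of its elements simultaneously, and
\[
|\tilde e_\alpha-(\delta_\pi-\theta)|_\gamma^2\ge|\tilde e_\alpha|_\gamma^2-2\langle\tilde e_\alpha,\delta_\pi-\theta\rangle_\gamma\ge|\tilde e_\alpha|_\gamma^2-o_\PP(r^*).
\]
By the triangle inequality, $|\delta-\delta_\pi|_\gamma\ge(1-3\eps')\sqrt{r^*}$ with probability tending to one. Hence $\liminf\mathcal J(\theta,\pi)/r^*\ge(1-3\eps')^2$, and we let $\eps'\to0$. The last assertion of the theorem follows from \eqref{eq:floor}.
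\end{proof}

\begin{corollary}\label{cor:smooth}
In the setting of Theorem \ref{thm:main}, every rule that is efficient in mean is dominated, for all $n$, by estimators $\tilde\delta$ such that
\[
\sup_{\theta\in\Theta_L\cap\Sigma_L^\nu}\frac{R(\tilde\delta,\theta)}{R(\delta,\theta)}\to0\qquad\text{for all $L$ and all }\nu>\frac{1+\gamma}2 .
\]
The estimators do not depend on $L$ or $\nu$.
\end{corollary}
\begin{proof}
Let $P$ be an orthogonal projection of rank $k$, and let $w_P$ be the density of $\mathcal N(0,I+(n-1)P)$. Direct computation gives
\begin{equation}\label{eq:KL}
2\,\mathrm{KL}(\theta,w_P)\le k\log n+|\theta|^2/n+|(I-P)\theta|^2 .
\end{equation}
Let $w_n$ be the average of $w_P$ over the projections onto the first $k$ coordinates, $k=1,\dots,n$. Choose $k$ of order $n^{1/(1+(2\nu+1)a)}$. Then \eqref{eq:source} and \eqref{eq:KL} give $\mathrm{KL}(\theta,w_n)\le Cn^{1/(1+(2\nu+1)a)}\log n$. This is $o(N)$ by Lemma \ref{lem:N}, since $2\nu+1>2+\gamma$. If $\gamma=1$, then $n\le CN^{1+3a}$ and $\nu>1$, so \eqref{eq:source} gives
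\[
\sum_{i>N}\lambda_i^{-1}\theta_i^2\le CN^{1+3a-2a\nu}=o(N^{1+a})=o(r^*).
\]
Theorem \ref{thm:main} thus applies to every sequence in $\Theta_L\cap\Sigma_L^\nu$.
\end{proof}

\begin{remark}
For $\gamma=0$ the gain is not tied to the singular vectors. Fix any basis of the solution space. Average the densities $w_P$ first over the data subspaces generated by $k$ basis vectors, and then over $k$. By \eqref{eq:KL}, a solution in $\Theta_L$ with $k$ nonzero coefficients has $\mathrm{KL}(\theta,w_n)\le Ck\log n$. So the theorem applies whenever $k\log n=o(n^{1/(1+2a)})$. Averaging several densities combines such classes.
\end{remark}

\section{The rules \texttt{PRO} and UPRE}\label{sec:pro}

For a general efficient rule we used loops of side proportional to $\sqrt N$, which makes the constant in Lemma \ref{lem:mass} exponentially large. For explicit rules, tiny loops suffice and the constant is polynomial. In this section $\gamma=0$, and $\delta$ is given by UPRE or by \texttt{PRO} with $\varrho=|y|^2-n$. Constants depend only on $a$ and $C_0$. We write $\mathcal B=\{y:|y|\le n\}$.

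\subsection{A polynomial margin}

\begin{lemma}\label{lem:margin}
There are constants $p$ and $n_0$ such that, for $n\ge n_0$, some estimator $\delta'$ satisfies
\[
R(\delta',\theta)\le R(\delta,\theta)-n^{-p}\,\PP_\theta(2\mathcal B)\qquad\text{for all }\theta\in\R^n .
\]
\end{lemma}
\begin{proof}
Let $j=\lceil8C_0^2\rceil$, so that $c\le\lambda_j\le\lambda_1/8$. For a large constant $K\ge2$ put
\[
G=\{y:\ |y_1|,|y_j|\ge K,\ |y|^2\ge n+K,\ |y|\le5n\}.
\]
At $y\in G$ attach the square of side $1/n$ in the $(1,j)$ plane that points away from both axes. In the variables $u=(y_1^2,y_j^2)$ it becomes a rectangle $Q$ with sides at least $1/n$, and
\[
2|\Gamma(y)|=\Big|\oint_{\partial Q}q_1\,du_1+q_j\,du_2\Big| .
\]
We show that $|\Gamma|\ge n^{-C}$ on $G$ for large $n$. All data on the square have norm at most $6n$.

\medskip\noindent The case of \texttt{PRO}. The derivative $T'(\alpha)$ has the sign of $\varrho-H(\alpha)$, where
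\[
H(\alpha)=\frac{(\lambda_1+\alpha)^3}{\alpha\lambda_1}\sum_i\frac{\lambda_i^2}{(\lambda_i+\alpha)^3}\ge\frac{\lambda_1}\alpha .
\]
We have $\alpha H'/H=-1+3q_1-3\bar q$ with a weighted mean $\bar q\in[q_1,1]$ of the $q_i$, and hence $-4\le\alpha H'/H\le-1$. Also $H(\lambda_j)\le C$. If $K$ is large, then on the square $\hat\alpha=H^{-1}(\varrho)\in[cn^{-2},\lambda_j]$, and
\[
-\frac{d\hat\alpha}{d\varrho}\ge\frac{\hat\alpha}{4\varrho}\ge cn^{-4}.
\]
For $\alpha\le\lambda_j$ we have $q_j'-q_1'\ge1/(4\lambda_j)-1/\lambda_1\ge c$. Green's formula gives
\[
2|\Gamma|=\iint_Q(q_j'-q_1')\Big|\frac{d\hat\alpha}{d\varrho}\Big|\,du\ge cn^{-6}.
\]

\medskip\noindent The case of UPRE. The function $\hat R(X_\alpha)$ has the form \eqref{eq:Psi}, with $\tau=\alpha$, $\mu_1=\lambda_1$, $\mu_2=\lambda_j$ and $\omega_1=\omega_2=1$. Its derivative at $0$ is negative for every $u$. For $\alpha\ge\lambda_j$ and large $K$, on the square,
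\[
\hat R(X_\alpha)-\hat R(X_{\lambda_j/3})\ge\tfrac3{16}K^2-2\tr X_{\lambda_j/3}>0 .
\]
So all minimizers lie in $(0,\lambda_j)$, and $\vartheta\le2\lambda_j/\lambda_1\le1/4$. Each minimizer solves
\[
W(\alpha,u):=\sum_iq_ix_i(q_iy_i^2-1)=0 .
\]
Hence $q_iy_i^2\ge1$ for some $i$, which gives $\hat\alpha\ge\lambda_n/(6n)^2\ge cn^{-a-2}$.

Let $\alpha^-\ge\alpha^+$ be the selected parameters at $(u_1,u_2^-)$ and $(u_1,u_2^+)$. At the latter point, $W$ vanishes for $\alpha=\alpha^+$. For $\alpha=\alpha^-$ it equals $q_j^2x_j(u_2^+-u_2^-)\ge n^{-C}$. Since $|\alpha\partial_\alpha W|\le Cn^2$, it follows that $\log(\alpha^-/\alpha^+)\ge n^{-C}$, and so $q_1(\alpha^-)-q_1(\alpha^+)\ge n^{-C}$. Lemma \ref{lem:env}(ii) now gives $|\Gamma|\ge n^{-C}$.

\medskip
In both cases we apply Lemma \ref{lem:mass} to the four possible squares, with $l=1/n$ and $M=5n$. This yields $\int_Gm_\pi\,dy\le n^C\mathcal E(\pi)$. By Lemma \ref{lem:dual}, it remains to show that $\PP_\theta(G)\ge c\,\PP_\theta(2\mathcal B)$ for all $\theta$.

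The events $|y_1|\ge K$, $|y_j|\ge K$ and $\sum_{i\ne1,j}y_i^2\ge n-2$ are independent. Each has probability at least its value at $\theta=0$, which is bounded below. Since $\PP(|\xi|>n)\to0$, for large $n$ we get
\[
\PP_\theta(G\cap\{|y-\theta|\le n\})\ge c\qquad\text{whenever }|\theta|\le4n.
\]
If $|\theta|>4n$, let $e=\theta/|\theta|$ and $\theta'=4ne$. The ratio $p_\theta/p_{\theta'}$ is an increasing function of $\langle y,e\rangle$. Let $\Lambda$ be its value at $\langle y,e\rangle=2n$. Then $\PP_\theta(2\mathcal B)\le\Lambda$, whereas $\PP_\theta(G)\ge\Lambda\,\PP_{\theta'}(G\cap\{|y-\theta'|\le n\})\ge c\Lambda$.
\end{proof}

\subsection{Convergence rates of dominating estimators}

The margin in Lemma \ref{lem:margin} pays for switching to another method after a conservative test. Such tests are familiar from Lepskii's method \cite{Lepskii}. Here their error has to be bounded by a small multiple of $\PP_\theta(2\mathcal B)$, however small that probability is.

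\begin{theorem}\label{thm:pro}
Assume \eqref{eq:decay}, $\sigma^2=1/n$ and $\gamma=0$. Let $\delta$ be given by UPRE or by {\tt PRO} with estimated data norm. There are constants $C$ and $n_0$, depending only on $a$ and $C_0$, with the following property.

Let $n\ge n_0$ and $\eps\in[1/n,1]$. Let $S_1,\dots,S_J$ be symmetric matrices with $0\preceq S_k\preceq I$, and let $\delta^\circ(y)=S_{\hat k(y)}y$ for an arbitrary measurable index $\hat k$. Then some estimator $\tilde\delta$ satisfies
\begin{align*}
R(\tilde\delta,\theta)&<R(\delta,\theta)&&\text{for all }\theta\in\R^n,\\
R(\tilde\delta,\theta)&\le(1+\eps)R(\delta^\circ,\theta)+C\eps^{-1}\log(nJ)&&\text{for }|\theta|\le n/2 .
\end{align*}
\end{theorem}
\begin{proof}
Step 1: the test. Let $p>0$ and $\delta'$ be as in Lemma \ref{lem:margin}. Since $\|X_\alpha-X_{\alpha'}\|\le|\tr X_\alpha-\tr X_{\alpha'}|$, there is a set $\mathcal X$ of at most $2n^{p+7}$ Tikhonov matrices that approximates every $X_\alpha$ to within $n^{-p-6}$ in operator norm. Let $\bar X\in\mathcal X$ be a measurable choice of such an approximation to $X_{\hat\alpha(y)}$. With $\mathcal L(S)=|Sy-\theta|^2$,
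\begin{equation}\label{eq:grid}
\big|\mathcal L(\bar X)-|\delta-\theta|^2\big|\le2n^{-p-5}(n+|\theta|)\qquad\text{for }y\in\mathcal B .
\end{equation}
Put $t=\eps/100$ and $\chi=C_1\log(nJ)$, with $C_1$ so large that $2t^{-1}|\mathcal X|Je^{-\chi}\le n^{-p-4}$.

For a pair $X\in\mathcal X$ and $S\in\{S_1,\dots,S_J\}$, let $D=S-X$, so that $\|D\|\le1$. Define
\begin{align*}
Z_D&=t\langle\xi,Dy\rangle-\tfrac12t^2|Dy|^2+\log\det(I-tD),\\
\operatorname{pen}(D)&=t|Dy|^2+2t\|D\|_F^2+2\chi/t .
\end{align*}We have $e^{Z_D}p_\theta(y)=p_\theta(y-tDy)\det(I-tD)$. A change of variables gives
\begin{equation}\label{eq:Z}
\E_\theta e^{Z_{\pm D}}=1,\qquad\E_\theta\big[e^{Z_D}\mathbf 1_{\mathcal B}\big]\le\PP_\theta(2\mathcal B).
\end{equation}
Further, $\mathcal L(S)-\mathcal L(X)=\hat R(S)-\hat R(X)+2(\langle\xi,Dy\rangle-\tr D)$ and $\log\det(I\mp tD)\ge\mp t\tr D-t^2\|D\|_F^2$. Therefore
\begin{equation}\label{eq:dev}
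\pm\big(\mathcal L(S)-\mathcal L(X)-\hat R(S)+\hat R(X)\big)\le\operatorname{pen}(D)+2t^{-1}(Z_{\pm D}-\chi).
\end{equation}
Let $\delta''=\delta^\circ$ if
\[
y\in\mathcal B\quad\text{and}\quad\hat R(S_{\hat k})+\operatorname{pen}(S_{\hat k}-\bar X)\le\hat R(\bar X),
\]
and let $\delta''=\delta$ otherwise. Finally set
\[
\tilde\delta=(1-n^{-2})\delta''+n^{-2}\delta' .
\]

\medskip\noindent Step 2: domination. Shifting $\mathcal B$ by a unit vector in the direction of $\theta$ shows that
\[
\PP_\theta(2\mathcal B)\ge e^{|\theta|-n-1/2}\,\PP_\theta(\mathcal B)\ge(|\theta|-n)\PP_\theta(\mathcal B).
\]
Thus $(n+|\theta|)\PP_\theta(\mathcal B)\le3n\,\PP_\theta(2\mathcal B)$. When the switch is made, \eqref{eq:dev} gives
\[
\mathcal L(S_{\hat k})-\mathcal L(\bar X)\le2t^{-1}\sum_{(X,S)}e^{Z_D-\chi}.
\]
By \eqref{eq:grid} and \eqref{eq:Z}, it follows that $R(\delta'',\theta)\le R(\delta,\theta)+7n^{-p-4}\PP_\theta(2\mathcal B)$. Convexity of the risk and Lemma \ref{lem:margin} now yield
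\[
R(\tilde\delta,\theta)\le R(\delta,\theta)-\big(n^{-p-2}-7n^{-p-4}\big)\PP_\theta(2\mathcal B)<R(\delta,\theta).
\]

\medskip\noindent Step 3: comparison with $\delta^\circ$. Let $|\theta|\le n/2$. Diagonalizing $D$ gives
\[
\E_\theta e^{-|Dy|^2/2}\le\det(I+D^2)^{-1/2}\le e^{-\|D\|_F^2/4}.
\]
Let $\Omega$ be the event that $y\in\mathcal B$ and that all pairs satisfy $Z_{-D}\le\chi$ and $\|D\|_F^2\le2|Dy|^2+4\chi$. Markov's inequality, the last display, \eqref{eq:Z} and $\E|\xi|^8\le Cn^4$ give $\PP_\theta(\Omega^c)\le Cn^{-4}$.

Suppose that $\Omega$ occurs and no switch is made. With $D=S_{\hat k}-\bar X$, \eqref{eq:dev} gives
\[
\mathcal L(\bar X)-\mathcal L(S_{\hat k})\le2\operatorname{pen}(D)\le10t|Dy|^2+\frac{5\chi}t\le20t\big(\mathcal L(\bar X)+\mathcal L(S_{\hat k})\big)+\frac{5\chi}t .
\]
Rearranging and using \eqref{eq:grid}, we get $|\delta''-\theta|^2\le(1+\eps)|\delta^\circ-\theta|^2+C\chi/\eps$. This inequality is trivial whenever the switch is made.

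Finally, $|\delta-\theta|\le|\theta|+|\xi|$, so $\E_\theta|\delta-\theta|^4\le Cn^4$. Hence $\E_\theta[|\delta-\theta|^2\mathbf 1_{\Omega^c}]\le C$ and $n^{-2}R(\delta',\theta)\le n^{-2}R(\delta,\theta)\le C$. The second inequality of the theorem follows by convexity.
\end{proof}

\begin{corollary}\label{cor:rates}
In the setting of Theorem \ref{thm:pro} and for $n\ge n_0$, there is a reconstruction $\tilde{\mathbf f}$ whose predictive risk is strictly smaller than that of the rule for every $\mathbf f^\dag\in\R^n$, and which satisfies
\[
\sup_{\Sigma_L^\nu}\E\|A\tilde{\mathbf f}-\mathbf g^\dag\|^2=O\Big(n^{-\frac{(2\nu+1)a}{(2\nu+1)a+1}}\Big)\qquad\text{for all $\nu\ge0$ and }L>0 .
\]
It does not depend on $\nu$ or $L$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:pro} with $\eps=1$ to the $n+1$ truncated SVD projections, with $\hat k$ minimizing $\hat R$. For large $n$, every $\theta\in\Sigma_L^\nu$ has $|\theta|\le n/2$. By \eqref{eq:kneip} and \eqref{eq:source}, $R(\tilde\delta,\theta)=O(k+nk^{-(2\nu+1)a}+\log n)$ for $1\le k\le n$. Take $k$ of order $n^{1/((2\nu+1)a+1)}$ and multiply by $\sigma^2$.
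\end{proof}

\begin{remark}
The rate in Corollary \ref{cor:rates} is the minimax rate over the ellipsoid $\Sigma_L^\nu$ \cite{Pinsker}. By \eqref{eq:sat} and \eqref{eq:floor}, no Tikhonov rule has a predictive risk below $cn^{-2a/(2a+1)}$ on $\Theta_L$ for large $n$. So on $\Theta_L\cap\Sigma_L^\nu$ with $\nu>1/2$, the gain is a power of $n$.
\end{remark}

\begin{remark}
On $\Theta_L$ we have $(|y|^2-n)/|\theta|^2=1+O_\PP(n^{-1/2})$. Since $|\alpha H'/H|\ge1$, the \texttt{PRO} parameters for the estimated and the exact SNR also differ by a factor $1+O_\PP(n^{-1/2})$. This slight dependence on the data separates Corollary \ref{cor:rates} from Proposition \ref{prop:apriori}. Of course, an estimator that cannot be dominated need not be accurate, so the comparison is not by itself a recommendation of a priori rules.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have shown, for mildly ill-posed problems satisfying \eqref{eq:decay} and Gaussian white noise of known variance $1/n$, that every Tikhonov rule which is efficient in mean can be replaced by an estimator that is never worse and that breaks the saturation bound. For UPRE and for \texttt{PRO} with estimated data norm, the replacement can attain the minimax predictive rate under every H\"older source condition. Both results come from the circulation of the residual, which a priori rules lack.

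Several questions remain. Our estimators use the noise variance, even if the rule does not, and each dominates with respect to one risk only. The estimator in Theorem \ref{thm:main} is not explicit, while in Theorem \ref{thm:pro} only the component of weight $n^{-2}$ is not. We have not treated severely ill-posed problems or the iterative version of \texttt{PRO}. Nor do we know whether efficiency can be weakened to optimality up to a constant factor.

\end{document}
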